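# Entropic Probabilistic Shrinking: A Sharp ln ln n Law for the Byzantine Secretary Problem on Partition Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matroid secretary problem when some of the $n$ items arrive at adversarial times and the rest arrive at random times. Without corruptions, every matroid admits a constant competitive ratio. With corruptions, the best published ratio for partition matroids is $O((\log\log n)^2)$, and a constant ratio had not been ruled out even for general matroids. We show that the optimal ratio for partition matroids is $(1+o(1))\ln\ln n$. Hence the corrupted analogue of the matroid secretary conjecture is false. If at most $C$ items are corrupted and $C$ is known, the optimal ratio is $(1+o(1))\ln\ln C$, however large $n$ is.

The lower bound uses a randomized attack under which the valuable item is coupled with a decoy in many other instances. The upper bound uses a randomized algorithm, Entropic Probabilistic Shrinking (EPS). The same tools show that, against an adversary who observes past arrivals, the optimal success probability of a comparison-based algorithm for a single choice is $\Theta(1/\log n)$.

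## 1. Introduction

A hospital network has one vacancy in each of many departments, and must answer each application when it arrives. Honest applications arrive at random times. Others are timed by an agency that wants to fill the vacancies before the strong applicants appear. The network cannot tell the two kinds apart. What fraction of the value of the honest applicants can it secure?

This is the *Byzantine secretary problem* of Bradac et al. (2020) on a partition matroid. If every item is honest, the rule of Dynkin (1963) secures a constant fraction in each department. With corruptions, Bradac et al. obtained the competitive ratio $O((\log\log n)^2)$ and left the improvement of their bounds open. The basic question is whether corruptions cost more than a constant factor. It has become more pointed now that the uncorrupted problem is known to have a constant ratio on every matroid (Singla, 2026).

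**Main Contributions.** We determine the optimal ratio for partition matroids, including its leading constant. Let $\rho^*(n,C)$ be the optimal ratio with $n$ items, of which at most $C\le n$ are corrupted. We prove that
$$\ln\ln C-O(\ln\ln\ln C)\ \le\ \rho^*(n,C)\ \le\ \ln\ln C+O\big((\ln\ln C)^{2/3}\big).$$
The case $C=n$ is the problem of Bradac et al. Partition matroids are graphic, transversal and laminar, so none of these classes admits a constant ratio. We also find the optimal order of the success probability for a single comparison-based choice against an adaptive adversary.

**Novelty.** Our approach has a parallel in the work of Zhong, Cheung and Tan (2021) on best arm identification with corruptions, in which both players randomize. Their adversary tosses coins so that a corrupted instance can be coupled with a different instance. Their agent randomizes a shrinking schedule so that the adversary cannot aim at it. Our attack is in the same spirit as theirs, and our agent also randomizes.

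(i) Their coupling involves two instances and forces a failure probability of about $1/2$. We couple each instance with many others, and choose the arrival times of the decoys so that the total weight of these alternatives is always large. This drives the success probability to zero.

(ii) Our algorithm shrinks a weighted set of candidate thresholds. It spends acceptance probability in proportion to the entropy that an arrival removes, which gives the sharp constant.

**Literature review.** Babaioff et al. (2007) introduced the matroid secretary problem and conjectured a constant ratio. For its resolution and later improvements, see Singla (2026), Lin and Wang (2026) and Abdi et al. (2026).

Corrupted arrival orders were studied by Kesselheim and Molinaro (2020), Bradac et al. (2020) and Garg et al. (2020). In the model used here, Argue et al. (2022) obtained the ratio $O((\log^*n)^2\log r)$ for matroids of rank $r$. For a single choice they obtained the ratio $O(\log^*n)$ and the success probability $\Omega(1/\log n)$.

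The closest impossibility result is Observation A.1 of Bradac et al., in which increasing decoys hide one honest item. It is the reason why their benchmark omits the best honest item. We know of no earlier super-constant lower bound against that benchmark for any class of matroids.

Several ingredients are standard or borrowed. Learning a threshold from the arrivals appears in the posterior-median argument of Bradac et al. and in the binary search of Argue et al. Our potential builds on approachability (Blackwell, 1956) and exponential weights (Littlestone and Warmuth, 1994). Drawing a value with probability inversely proportional to its size is a common lower-bound device. Randomization against corruptions in bandits goes back to Lykouris et al. (2018) and Gupta et al. (2019).

## 2. Problem Setup

Write $[K]=\{1,\dots,K\}$. There are $n$ items. Each has a value $v(\cdot)\ge0$ and belongs to one *part*. A set is *feasible* if it contains at most one item of each part. Ties in value are broken by a fixed, observable order. The game proceeds as follows.

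1. The adversary chooses the values and the parts. He colors at most $C$ items *red* and fixes their arrival times in $[0,1]$. The other items are *green*.
2. Each green item receives an independent uniform arrival time in $[0,1]$.
3. The agent knows $n$ and $C$. She sees the time, value and part of each arriving item, but not its color. She accepts or rejects it irrevocably, and must keep the accepted set feasible.

Let $g_1,g_2$ be the two most valuable green items. The benchmark $V^*$ is the largest value of a feasible set of green items that excludes $g_1$. Let $\mathrm{ALG}$ be the total accepted value. An algorithm is *$\rho$-competitive* if $\mathbb E[\mathrm{ALG}]\ge V^*/\rho$ on every instance. We write $\rho^*(n,C)$ for the infimum of the achievable $\rho$.

Our bounds pass through the *$K$-level game*. The adversary fixes a level $\theta\in[K]$ and a finite stream of red items, each with a time in $[0,1]$ and a level in $[K]$. One green item of level $\theta$ is inserted at a uniform time. The agent knows $K$, accepts at most one item, and *wins* if its level is at least $\theta$.

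## 3. Algorithm

Algorithm 1 plays the $K$-level game. Fix $\varepsilon\in(0,1/20]$ and set
$$L=\ln\frac1\varepsilon,\quad D=\frac{2L}{\varepsilon},\quad \Lambda=\ln K+D,\quad \nu=1-3\varepsilon L,\quad \beta=\frac{\varepsilon^2}{\Lambda},\quad \kappa=\frac{(1-2\varepsilon)\nu}{\Lambda}.$$
Note that $L\ge2$, $\varepsilon L\le0.15$ and $\nu\ge0.55$. For $s\in[0,1]$, let
$$\ell(s)=\begin{cases}\ln\frac1{s+\varepsilon}&\text{if } s+\varepsilon\le e^{-\varepsilon},\\ 0&\text{otherwise.}\end{cases}$$
This function is nonincreasing and takes values in $\{0\}\cup[\varepsilon,L]$. For $u\in\mathbb R^K$, define the potential
$$\Psi(u)=\max_p\ (H(p)+D)\,\langle p,u\rangle_+ .$$
Here $p$ ranges over distributions on $[K]$, $H$ is the entropy in nats, and $x_+=\max\{x,0\}$.

> **Algorithm 1: Entropic Probabilistic Shrinking, EPS($\varepsilon$)**
>
> Set $t=0$, $X=0$ and $u=(\kappa,\dots,\kappa)$. Draw $\xi$ uniformly from $[0,1)$. Repeat the following *phase*.
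>
> 1. If $\Psi(u)=0$, set $a=0$. Otherwise let $p$ attain $\Psi(u)$, and set
> $$m=\langle p,u\rangle,\qquad S(y)=\sum_{z>y}p(z),\qquad a(y)=\frac m\nu\,\ell(S(y))\quad(y\in[K]).$$
> 2. Wait for the next arrival or for time $t+\beta(1-t)$, whichever comes first. Call this time $t'$, and let $\gamma=(t'-t)/(1-t)$.
> 3. Set $u\leftarrow(u-\gamma a)/(1-\gamma)$ and $t\leftarrow t'$.
> 4. If an item of level $y$ has arrived, *award* it $x=a(y)$. Accept it if $\xi\in[X,X+x)$. Set $X\leftarrow X+x$, and subtract $x$ from $u(z)$ for every $z\le y$.

Simultaneous arrivals are handled by phases of length zero, and arrivals at time $1$ are ignored. The updates continue after an acceptance, so the awards do not depend on $\xi$.

The number $u(z)$ is the winning probability still owed to the hypothesis $\theta=z$, per unit of remaining time. The distribution $p$ acts as a soft active set, concentrated on the levels that are owed the most. A positive award to level $y$ removes almost all the weight of the levels $z\le y$.

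For partition matroids we run one copy of EPS in each part.

> **Algorithm 2: EPS on a partition matroid** (for large $n$)
>
> Let $\delta=(\ln\ln n)^{-1/3}$.
>
> (a) With probability $\delta$, accept the $i$-th arrival for a uniform $i\in[n]$.
>
> (b) With probability $\delta$, run the single-choice algorithm of Theorem B.2.
>
> (c) Otherwise, reject all items in $[0,\delta]$ and let $W$ be their largest value. Stop if none is positive. Set
> $$K=1+\Big\lceil\frac{6\ln n}{\ln(1+\delta)}\Big\rceil,\qquad w_y=Wn^{-4}(1+\delta)^{y-1}\quad(y\in[K]).$$
> The level of a later item is the largest $y$ for which its value is at least $w_y$. Reject items without a level. In each part, run EPS$((\ln\ln n)^{-1/2})$ with $(\delta,1]$ rescaled to $(0,1]$.

When $C$ is much smaller than $n$, we first filter the input down to $C^4$ items (Appendix C.4).

## 4. Main Results

### 4.1 Upper Bounds

**Theorem 4.1.** *For every $K$, every $\theta\in[K]$ and every red stream, EPS($\varepsilon$) wins the $K$-level game with probability at least*
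$$\kappa\ \ge\ \frac{1-4\varepsilon\ln(1/\varepsilon)}{\ln K+2\varepsilon^{-1}\ln(1/\varepsilon)}.$$

**Role of the parameter $\varepsilon$.** A smaller $\varepsilon$ reduces the loss from truncating the logarithm in $\ell$, but increases the offset $D$. The choice $\varepsilon=(\ln K)^{-1/2}$ gives the winning probability $(1-o(1))/\ln K$.

**Theorem 4.2.** *For all sufficiently large $C$ and all $n\ge C$,*
$$\rho^*(n,C)\le\ln\ln C+O\big((\ln\ln C)^{2/3}\big).$$

All implied constants are absolute. An agent with no information about the corruptions can take $C=n$.

**Table 1: Competitive ratios in the Byzantine model**

| Constraint | Earlier upper bound | This paper |
|---|---|---|
| Partition matroid | $O((\log\log n)^2)$ (Bradac et al.) | exactly $(1+o(1))\ln\ln n$ |
| Partition matroid, at most $C$ red items | as above | exactly $(1+o(1))\ln\ln C$ |
| Matroid of rank $r$ | $O((\log^*n)^2\log r)$ (Argue et al.) | at least $(1-o(1))\ln\ln r$ |

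### 4.2 Lower Bounds

**Corruption strategy for the level game.** Fix $\lambda>0$. Let $T_1,\dots,T_K$ be independent, with distribution function
$$F(t)=t\,e^{-\lambda(1-t)},\qquad t\in[0,1].$$
In the random instance $\mathcal I_\theta$, the green item has level $\theta$. For each $y<\theta$, one red item of level $y$ arrives at time $T_y$. At time $t$, the best red item is typically about $1/F(t)$ levels below $\theta$, so the range of plausible values of $\theta$ shrinks geometrically.

**Theorem 4.3.** *For every agent and every $\lambda>0$,*
$$\frac1K\sum_{\theta=1}^K\mathbb P[\text{win on }\mathcal I_\theta]\ \le\ \frac1\lambda+\frac{e^\lambda(1+\ln K)}K .$$
*For $\lambda=\ln K-3\ln\ln K$ and large $K$, the right side is at most $1/(\ln K-O(\ln\ln K))$.*

Thus EPS is asymptotically optimal in the level game.

**Corruption strategy for partition matroids.** We attack many parts independently. No single green item then carries much of the value, so omitting $g_1$ from the benchmark does not help the agent.

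**Theorem 4.4.** *For all sufficiently large $C$ and all $n\ge C$,*
$$\rho^*(n,C)\ge\ln\ln C-O(\ln\ln\ln C).$$
*This holds even if the agent knows the matroid in advance.*

The matroid in the proof has rank at most $C$, which gives the last row of Table 1.

**Corruption strategy for an adaptive adversary.** The adversary of Zhong et al. (2021) observes the history before acting. Its counterpart here fixes the values of at least two green items in advance. He then decides online when to release red items and with what values. He sees past arrivals and decisions, but not future green arrival times or the agent's coins. There are $n$ items in total.

An *ordinal* agent sees only arrival times and comparisons between arrived items. She accepts one item and succeeds if it is at least as good as $g_2$. Let $s^*(n)$ be the best success probability that she can guarantee.

**Theorem 4.5.** *Against the adaptive adversary,*
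$$\frac{1-o(1)}{4\ln n}\ \le\ s^*(n)\ \le\ \frac{1+o(1)}{\ln n}.$$

So the order $1/\log n$, which Argue et al. (2022) achieve against the non-adaptive adversary, remains achievable in this stronger model and is optimal there for ordinal agents.

## 5. Proof Sketch of Theorem 4.1

We state three lemmas and deduce the theorem from them. Appendix C proves the lemmas and Theorems 4.2–4.5.

**Perturbing the potential.** The maximizer $p$ is a Gibbs distribution whose temperature adjusts to the state. This gives the following bound.

**Lemma 5.1.** *Suppose $\Psi(u)>0$. Then the maximizer $p$ is unique. With $m=\langle p,u\rangle$ and $h=H(p)+D$, every $d\in\mathbb R^K$ satisfies*
$$\Psi(u+d)\le mh\Big(1+\frac1{2h}\ln\sum_zp(z)e^{h\,d(z)/m}\Big)_+^2 .$$

**Feasibility.** Two facts keep the awards within a total of $1$. First, the $p$-average of $\ln(1/S(y))$ is at least $\int_0^1\ln(1/s)\,ds=1$, so the offers $a$ keep pace with the passage of time. Second, shrinking the active weight by a factor $S(y)$ lowers $\Psi$ by about $m\ln(1/S(y))$, which pays for the award.

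**Lemma 5.2.** *Suppose a phase changes $u$ to $u'$ and awards $x$, where $x=0$ if no item arrives. Then*
$$\Psi(u')\le\Psi(u)-(1-2\varepsilon)\nu x .$$
*Consequently, on every stream, $\Psi(u)\le1$ after every phase and the awards sum to at most $1$.*

It follows that each item is accepted with probability exactly equal to its award.

**Covering every level.** Run EPS on the red stream alone, and call this the *reference run*. Let $a_s$ be the offer vector in force at time $s$. Let $X_s(\theta)$ be the total awarded before time $s$ to items of level at least $\theta$.

**Lemma 5.3.** *For every $\theta\in[K]$, $\ \int_0^1\big(a_s(\theta)+X_s(\theta)\big)\,ds\ge\kappa$.*

**Bounds.** Suppose the green item arrives at time $s$. Almost surely $s$ is not a phase boundary of the reference run. The actual run agrees with the reference run before $s$, and then awards $a_s(\theta)$ to the green item. By Lemma 5.2, the agent wins with conditional probability at least $a_s(\theta)+X_s(\theta)$. Averaging over $s$ and applying Lemma 5.3 gives the bound $\kappa$. Finally, $(1-2\varepsilon)\nu\ge1-4\varepsilon L$ because $L\ge2$. This proves Theorem 4.1. ∎

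## 6. Conclusion

**Summary and Future Work.** Adversarial arrival times make the matroid secretary problem harder by an unbounded factor. For partition matroids, the optimal ratio is asymptotically $\ln\ln C$.

Our upper bound covers partition matroids only, and we do not know whether the leading constant $1$ extends to all matroids. We also do not know whether $(1+o(1))\ln\ln C$ is achievable without knowledge of $C$. Finally, Theorem 4.5 leaves a factor of $4$ open, and its impossibility part is proved only for ordinal agents.

## A. Notations

| Symbol | Meaning |
|---|---|
| $n$, $C$ | number of items, bound on the number of red items |
| $V^*$ | best feasible green value without $g_1$ |
| $K$, $\theta$ | number of levels, level of the green item |
| $u$, $a$, $x$ | amounts owed, offers, award |
| $p$, $m$, $h$ | maximizer of $\Psi(u)$, $\langle p,u\rangle$, $H(p)+D$ |
| $F$, $\lambda$ | distribution function of the red arrival times, its parameter |

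## B. Useful Theorems

**Theorem B.1 (Gibbs variational principle).** *For $f\in\mathbb R^K$ and every distribution $q$ on $[K]$, we have $\langle q,f\rangle+H(q)\le\ln\sum_ze^{f(z)}$. Equality holds exactly when $q(z)\propto e^{f(z)}$.*

**Theorem B.2 (Argue et al., 2022, Theorem 1.5(i)).** *There are an absolute constant $c>0$ and an algorithm for the Byzantine secretary problem with $n$ items that accepts at most one item and has expected value at least $c\,v(g_2)/\log^*n$.*

## C. Proofs of Main Results

### C.1 Proof of Lemma 5.1

On the set where $\langle q,u\rangle>0$, the function $\ln\langle q,u\rangle+\ln(H(q)+D)$ is strictly concave in $q$. Hence $p$ is unique.

Fix a distribution $q$, and write $m_q=\langle q,u\rangle$ and $h_q=H(q)+D$. For small $s>0$, concavity of $H$ shows that the objective at $(1-s)p+sq$ is at least
$$\big(m+s(m_q-m)\big)\big(h+s(h_q-h)\big).$$
This cannot exceed $mh$. Therefore $h(m_q-m)+m(h_q-h)\le0$, that is,
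$$\frac hm\,m_q+h_q\le2h,$$
with equality at $q=p$. By Theorem B.1,
$$p(z)\propto e^{hu(z)/m},\qquad D+\ln\sum_ze^{hu(z)/m}=2h .$$

Now let $q$ satisfy $m':=\langle q,u+d\rangle>0$. Theorem B.1 gives
$$0<\frac hm\,m'+h_q\le D+\ln\sum_ze^{h(u(z)+d(z))/m}=2h+\ln\sum_zp(z)e^{h\,d(z)/m}.$$
By the AM–GM inequality, $m'h_q\le\frac m{4h}\big(\frac hm m'+h_q\big)^2$. Combining the two bounds and maximizing over $q$ proves the lemma. If there is no such $q$, then $\Psi(u+d)=0$ and the claim is trivial. ∎

### C.2 Proof of Lemma 5.2

If $\Psi(u)=0$, then $u\le0$, $x=0$ and $u'\le0$, so the inequality holds. Assume now that $\Psi(u)=mh>0$. We have
$$u'=\frac{u+d}{1-\gamma},\qquad d(z)=-\gamma a(z)-(1-\gamma)\,x\,\mathbb 1\{z\le y\},$$
where the last term is absent if no item arrives. Since $\Psi$ is positively homogeneous, $\Psi(u')=\Psi(u+d)/(1-\gamma)$. Also $D\le h\le\Lambda$ and $\gamma\le\beta$, so $\gamma h\le\varepsilon^2$ and $\gamma\le\varepsilon$.

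**Case 1: $x=0$.** The intervals $[S(z),S(z)+p(z)]$ tile $[0,1]$ and $\ell$ is nonincreasing. Hence
$$\sum_zp(z)\,\ell(S(z))\ge\int_0^1\ell(s)\,ds=e^{-\varepsilon}(1+\varepsilon)-\varepsilon(1+L)\ge1-2\varepsilon L .$$
It follows that
$$\langle p,a\rangle\ge\frac{1-2\varepsilon L}{1-3\varepsilon L}\,m\ge(1+2\varepsilon)m .$$
Each number $\gamma h\,a(z)/m$ lies in $[0,\varepsilon^2L/\nu]\subseteq[0,\varepsilon]$. On this interval, $e^{-w}\le1-(1-\varepsilon/2)w$. Therefore
$$\ln\sum_zp(z)e^{h\,d(z)/m}\le-(1-\varepsilon/2)(1+2\varepsilon)\gamma h\le-(1+\varepsilon)\gamma h .$$
Lemma 5.1 and $\gamma\le\varepsilon$ now give
$$\Psi(u+d)\le mh\Big(1-\frac{(1+\varepsilon)\gamma}2\Big)^2\le(1-\gamma)mh .$$
Thus $\Psi(u')\le\Psi(u)$.

**Case 2: $x>0$.** Write $l=\ell(S(y))\in[\varepsilon,L]$, so that $x=ml/\nu$. We have $d\le0$ everywhere. For $z\le y$,
$$\frac{h\,d(z)}m\le-\frac{(1-\gamma)hl}\nu\le-\frac{D\varepsilon}2=-L .$$
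Hence $\sum_zp(z)e^{h\,d(z)/m}\le S(y)+\varepsilon=e^{-l}$. Since $l/(4h)\le\varepsilon/8$, Lemma 5.1 gives
$$\Psi(u+d)\le mh\Big(1-\frac l{2h}\Big)^2\le mh-\Big(1-\frac\varepsilon8\Big)ml .$$
Dividing by $1-\gamma$ increases the right side by at most
$$\frac{mh\gamma}{1-\gamma}\le\frac32m\varepsilon^2\le\frac32\varepsilon\,ml .$$
Therefore $\Psi(u')\le mh-(1-2\varepsilon)ml=\Psi(u)-(1-2\varepsilon)\nu x$.

Finally, the initial potential is $\kappa\Lambda=(1-2\varepsilon)\nu\le1$, and $\Psi$ is nonnegative. Summing over the phases proves the last assertion. ∎

### C.3 Proof of Lemma 5.3

Consider a phase from $t$ to $t'$ with offer vector $a$. Let $Y$ and $Y'$ be the totals awarded to levels at least $\theta$ before and after this phase. The update gives
$$u'(\theta)+Y'=\frac{u(\theta)-\gamma a(\theta)}{1-\gamma}+Y .$$
Multiplying by $1-t'=(1-\gamma)(1-t)$, we obtain
$$(1-t')\big(u'(\theta)+Y'\big)=(1-t)\big(u(\theta)+Y\big)-(t'-t)\big(a(\theta)+Y\big).$$
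Summing over all phases up to this one yields
$$\int_0^{t'}\big(a_s(\theta)+X_s(\theta)\big)\,ds=\kappa-(1-t')\big(u'(\theta)+Y'\big).$$

Taking $p$ to be the point mass at $\theta$ shows that $u'(\theta)\le\Psi(u')/D$. By Lemma 5.2, $u'(\theta)+Y'\le2$. The stream is finite, so the end times of the phases tend to $1$. Letting $t'\to1$ completes the proof. ∎

### C.4 Proof of Theorem 4.2

Assume $V^*>0$. Let $O$ contain the best green item other than $g_1$ from each part that has one. Then $v(O)=V^*$.

**(i) Algorithm 2 is $(1+O(\delta))\ln\ln n$-competitive, where $\delta=(\ln\ln n)^{-1/3}$.**

Let $O'=\{g\in O:v(g)\ge V^*/n^2\}$. Then $v(O')\ge(1-1/n)V^*$.

*Case 1: some item has value at least $n^2V^*$.* Branch (a) contributes at least $\delta nV^*\ge V^*$.

*Case 2: $|O'|\le\delta^{-3/2}$.* Then $v(g_2)\ge\delta^{3/2}V^*/2$. For large $n$, branch (b) contributes at least
$$\frac{c\,\delta^{5/2}V^*}{2\log^*n}\ge\frac{V^*}{\ln\ln n}.$$

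*Case 3: neither of the above.* Fix $g\in O'$. Consider the event that $g$ arrives after time $\delta$ and another member of $O'$ arrives by time $\delta$. For large $n$, its probability is at least
$$(1-\delta)\big(1-(1-\delta)^{\delta^{-3/2}-1}\big)\ge(1-\delta)^2 .$$
On this event $V^*/n^2\le W\le n^2V^*$, and so $w_1\le v(g)\le w_K$. The level $\theta$ of $g$ therefore satisfies $w_\theta\ge v(g)/(1+\delta)$.

Condition further on the arrival times of all items other than $g$. The time of $g$ is uniform on $(\delta,1]$, and the other items of its part form a fixed stream. By Theorem 4.1, this part yields value at least $w_\theta$ with probability at least $\kappa$.

Here $\ln K=\ln\ln n+O(\ln(1/\delta))$ and $\varepsilon=(\ln\ln n)^{-1/2}$, so $\kappa\ge(1-O(\delta))/\ln\ln n$. The members of $O'$ lie in different parts. Summing over them gives
$$\mathbb E[\mathrm{ALG}]\ge(1-2\delta)\,\frac{(1-\delta)^2}{1+\delta}\,\kappa\,v(O')\ge\frac{(1-O(\delta))V^*}{\ln\ln n}.$$

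**(ii) Reduction from $n$ to $C$.** Now let $\delta=(\ln\ln C)^{-1/3}$.

With probability $\delta$, the agent runs the following rule in every part: accept the first item after time $1/2$ that beats all earlier items of its part. In a part without red items, this accepts the best item with probability at least $1/4$. If such parts hold a $\delta$ fraction of $v(O)$, the rule contributes $\delta^2V^*/4\ge V^*/\ln\ln C$. We may therefore assume that the members of $O$ in the other parts have total value at least $(1-\delta)V^*$. There are at most $C$ of them.

With the remaining probability, the agent rejects the *sample* of items that arrive in $[0,\delta]$. She *keeps* a later item if both of the following hold:

- fewer than $C+2$ sampled items of its own part beat it;
- fewer than $C^2$ parts contain a sampled item that beats it.

She feeds the kept items, with time rescaled, to Algorithm 2 for $C^4$ items. She stops if there are too many, and pads with worthless items at time $1$ if there are too few.

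*The valuable items are kept.* The item $g_1$ is beaten by at most $C$ items, so it meets both conditions. Each $g\in O$ meets the first condition, because only red items and $g_1$ can beat it within its part. If $g$ violates the second, then at least $C^2-C-1$ parts contain a green item other than $g_1$ that beats $g$. This forces $v(g)\le V^*/(C^2-C-1)$.

Discard the items this small from the at most $C$ members of $O$ identified above. For large $C$, we are left with a fixed set $O''\subseteq O$ such that $v(O'')\ge(1-2\delta)V^*$. Each of its members is kept whenever it is not sampled.

*Few items are kept.* Rank the parts by their best green item. The $i$-th best green item of the $j$-th part is kept only if two independent events occur:

- fewer than $C+2$ of the $i-1$ better green items of its part are sampled;
- fewer than $C^2$ of the best green items of the $j-1$ better parts are sampled.

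The expected waiting time for $k$ successes is $\sum_{i\ge1}\mathbb P[\mathrm{Bin}(i-1,\delta)<k]=k/\delta$. So the expected number of kept items is at most $C+(C+2)C^2/\delta^2$. By Markov's inequality, for large $C$, more than $C^4$ items are kept with probability at most $\delta$.

*Conclusion.* Given the sample, the kept items form a Byzantine instance. If $g_1$ is not sampled, the benchmark of this instance is at least the value of the unsampled members of $O''$. For each $g\in O''$, with probability at least $1-3\delta$, neither $g$ nor $g_1$ is sampled and at most $C^4$ items are kept. Part (i) then gives
$$\mathbb E[\mathrm{ALG}]\ge\frac{(1-\delta)(1-3\delta)(1-2\delta)V^*}{(1+O(\delta))\ln\ln C^4}=\frac{V^*}{(1+O(\delta))\ln\ln C}.\qquad∎$$

### C.5 Proof of Theorem 4.3

Let $\alpha_y(t)$ be the probability that the agent accepts the green item of $\mathcal I_y$ when it arrives at time $t$. The probability is over $T_1,\dots,T_{y-1}$ and her coins. Only the green item wins, so
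$$\mathbb P[\text{win on }\mathcal I_y]=\int_0^1\alpha_y(t)\,dt .$$

For $k\in[K]$, let $\mathcal R_k$ be the stream with no green item in which a red item of level $y$ arrives at time $T_y$, for every $y\le k$. Couple all these inputs by using the same $T_1,\dots,T_K$ and the same coins.

Fix $y\le k$. Suppose that $T_y=t$ and that $T_z>t$ for all $y<z\le k$. Up to and including time $t$, the agent then sees exactly the same arrivals in $\mathcal R_k$ as in $\mathcal I_y$ with the green item at time $t$. Hence
$$\mathbb P[\text{accept level }y\text{ on }\mathcal R_k]\ \ge\ \int_0^1\alpha_y(t)\,F'(t)\,(1-F(t))^{k-y}\,dt .$$

For each $k$, the left sides sum over $y$ to at most $1$. Sum over $k$ as well, and use $F'/F=\lambda+1/t\ge\lambda$:
$$K\ \ge\ \sum_{y=1}^K\int_0^1\alpha_y\,\frac{F'}F\,\Big(1-(1-F)^{K-y+1}\Big)dt\ \ge\ \lambda\sum_{y=1}^K\int_0^1\Big(\alpha_y-(1-F)^{K-y+1}\Big)dt .$$
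Moreover,
$$\sum_{j=1}^K(1-F(t))^j\le\min\{K,1/F(t)\}\le e^\lambda\min\{K,1/t\},$$
and the last expression integrates to $e^\lambda(1+\ln K)$. Dividing by $\lambda K$ proves the inequality.

For $\lambda=\ln K-3\ln\ln K$, the second term of the bound is $O(1/\ln^2K)$. This gives the final claim. ∎

### C.6 Proof of Theorem 4.4

Let $K=\lfloor\ln C/\ln\ln C\rfloor-1$ and $r=K^K$. Then $rK\le C$ and $\ln K=\ln\ln C-O(\ln\ln\ln C)$. Set $\lambda=\ln K-3\ln\ln K$.

There are $r$ parts with $K$ items each, labeled $1,\dots,K$. The other $n-rK$ items are green, have value $0$, and form one further part. In each of the $r$ parts, independently, draw $\theta\in[K]$ with probability $K^{-\theta}/Z$, where $Z=\sum_{y\in[K]}K^{-y}\le1$. Then:

- item $\theta$ is green and has value $K^\theta$;
- each item $y<\theta$ is red, has value $K^y$, and arrives at an independent time drawn from $F$;
- each item $y>\theta$ is red, has value $0$, and arrives at time $1$.

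Ties are broken by the index of the part and then by the label. All these choices precede the drawing of the green arrival times, so we have a distribution over legal instances.

Fix an agent and one of the $r$ parts. Her coins and all the other parts are independent of this part, so they can be regarded as a random seed. Her decisions on this part before time $1$ thus form a strategy for the level game, played on $\mathcal I_\theta$. Let $\omega_K$ be the bound of Theorem 4.3. A red item of this part has value at most $K^{\theta-1}$. Her expected value from the part is therefore at most
$$\sum_{\theta=1}^K\frac{K^{-\theta}}Z\Big(K^\theta\,\mathbb P[\text{win on }\mathcal I_\theta]+K^{\theta-1}\Big)\le\frac{K\omega_K+1}Z .$$

The green item of each part has expected value $K/Z$. Removing $g_1$ costs at most $K^K=r\le r/Z$. Hence $\mathbb E[V^*]\ge r(K-1)/Z$, and
$$\mathbb E[\mathrm{ALG}]\le\frac{K\omega_K+1}{K-1}\,\mathbb E[V^*]\le\frac{\mathbb E[V^*]}{\ln K-O(\ln\ln K)} .$$
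By averaging, some fixed instance satisfies the same inequality. Every instance in the distribution has $V^*>0$, so the theorem follows. ∎

### C.7 Proof of Theorem 4.5

**Part (a): the algorithm.** Reject all items in $[0,1/2]$. The level of a later item is the number of these items that it beats. Reject items of level $0$, and run EPS$((\ln n)^{-1/2})$ with $K=n$ on the rescaled interval $(1/2,1]$.

With probability $1/4$, the item $g_2$ arrives in the first half and $g_1$ in the second. Let $\theta$ be the level of $g_1$. On this event, every item of level at least $\theta$ beats $g_2$.

Fix the adversary's coins and the times of all green items other than $g_1$. Consider the stream that unfolds if $g_1$ does not arrive and the agent rejects everything. This stream is fixed. The actual stream agrees with it until $g_1$ arrives or the agent accepts. The proof of Theorem 4.1 uses only the awards up to the arrival of the green item, so it applies with this stream as the reference. The success probability is at least $\kappa/4=(1-o(1))/(4\ln n)$.

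**Part (b): the attack.** Let
$$K=\lfloor n/(3\ln^4n)\rfloor,\qquad N=K\ln^2K,\qquad N'=K\ln^4K .$$
There are two green items, and no red value will lie between theirs. The adversary draws $\theta$ uniformly from $[K]$. He also draws independent Poisson processes of rates $N$ and $N'$ on $[0,\infty)$.

*Stage 1.* He maintains an open interval of values, the *gap*, which initially contains both green values.

- At each point of the rate-$N$ process, he releases a *high* red item inside the gap. It becomes the upper endpoint.
- At each point of the rate-$N'$ process, he releases a *low* red item inside the gap. It becomes the lower endpoint.
- Until a green item arrives, high items lie above both green values and low items lie below both.
- The first green item to arrive is also called high. On its arrival, the upper endpoint moves to $v(g_2)$.

Stage 1 ends at the time $\sigma$ at which $\theta-1$ further high items have followed the first green item. Number the high items $1,2,\dots$ backwards from $\sigma$. Their values increase with their numbers, and the first green item has number $\theta$.

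*Stage 2.* A *copy* of a high item compares with every other item as the original does. A fair coin places it above or below the original. For each $y<\theta$, the adversary releases a red copy of high item $y$ at time $\sigma+(1-\sigma)T_y$. Here $T_y$ is as in Theorem 4.3, with $\lambda=\ln K-3\ln\ln K$. Unused red items arrive at time $1$ with the lowest values.

We bound the success probability in three steps.

**(i) Exceptional events.** By Chebyshev's inequality, more than $n-2$ red items are needed with probability $O(1/n)$. In that case the adversary stops releasing them. At this cost we may analyze the unrestricted process, with the agent stopping after $n$ items.

The expected time from the first green arrival to $\sigma$ is at most $K/N$. The time between the two green arrivals is independent of it and has density at most $2$. So the second green item arrives before $\sigma$ with probability at most $2K/N$.

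If Stage 1 has fewer than $K$ high items, then the first green item precedes the $K$-th point of the rate-$N$ process. This also has probability at most $2K/N$.

Let $\mathcal E$ be the event that Stage 1 has at least $K$ high items and ends before the second green arrival. We have shown that $\mathbb P[\mathcal E]\ge1-4K/N$.

**(ii) Success in Stage 1.** On $\mathcal E$, the only winning items of Stage 1 are the first green item and the high items before it. Every item of this stage arrives below all earlier high items and above all earlier low items. Its type is therefore invisible to an ordinal agent when it arrives.

Consider the run in which no green item ever arrives. Let $A_t$ indicate that the agent has accepted nothing before time $t$ and would accept an item arriving in the gap at time $t$. This process is predictable. She accepts a low item with probability $N'\,\mathbb E\int_0^1A_t\,dt$, which is at most $1$.

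The first green arrival time is independent of this run and has density at most $2$. The probability of success in Stage 1 on $\mathcal E$ is thus at most
$$(N+2)\,\mathbb E\int_0^1A_t\,dt\le\frac{N+2}{N'} .$$

**(iii) Success in Stage 2.** Fix times $t_1<\dots<t_j=\sigma<1$ with $j\ge K$. Given $\theta$, these are the high arrival times when the first green item arrives at $t_{j-\theta+1}$ and the rate-$N$ process supplies exactly the others. The density of this outcome, jointly with $\mathcal E$, is
$$2(1-\sigma)\,N^{j-1}e^{-N\sigma},$$
which does not depend on $\theta$. The rate-$N'$ process is independent of all these variables.

Now condition on $\mathcal E$ and on the times and types (high or low) of all items of Stage 1. These data determine everything the agent has seen. By the density above, $\theta$ remains uniform on $[K]$. Given $\theta$ as well, the second green item arrives uniformly in $(\sigma,1]$ and is distributed as a copy of high item $\theta$.

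Stage 2 is therefore the level game on $\mathcal I_\theta$, where the fair coins, one per level, are regarded as part of the agent's seed. Only the second green item wins. By Theorem 4.3, the agent succeeds in Stage 2 with conditional probability at most $(1+o(1))/\ln K$.

Adding the three bounds gives
$$s^*(n)\le\frac{1+o(1)}{\ln K}+\frac{4K}N+\frac{N+2}{N'}+O\Big(\frac1n\Big)=\frac{1+o(1)}{\ln n}.\qquad∎$$
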